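# When holding fixed is the same as conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galles and Pearl contrast causal irrelevance, which concerns holding variables fixed, with informational irrelevance, which concerns conditioning on them. This paper asks whether the two operations can agree on every set of variables at once. We consider $n\ge2$ finite-valued variables and structural equations with a unique solution under every intervention, allowing feedback and dependent disturbances. A strictly positive distribution is *transparent* if some such model makes every intervention act as conditioning. Reversibility rules out many distributions, but we show that it places no limit on the strength of dependence. Attaching an independent roll of a die to each variable makes every strictly positive distribution transparent if and only if no face of the die has probability above $1/n$. Without dice, a strictly positive distribution is transparent whenever no value has probability above $1/(65n^2)$ given the other variables. Both constructions extend to general experimental data. In particular, when the variables carry such dice, the inclusion–exclusion inequalities of Kang and Tian are the only constraints that these models impose.

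## 1. Introduction

Galles and Pearl [5] compare two kinds of irrelevance. The informational kind says that learning $X$ tells us nothing about $Y$ when $Z$ is known. The causal kind says that manipulating $X$ does nothing to $Y$ when $Z$ is held fixed. They show that the two obey different axioms, and they warn against mistaking one operation for the other.

We ask when this mistake would be harmless. Which distributions belong to a causal model in which
$$P(y\mid \hat x)=P(y\mid x)\qquad\text{for all disjoint sets }X,Y? \tag{1}$$
Here $\hat x$ denotes the intervention that sets $X$ to $x$. In such a model every association is causal in both directions, and probabilistic causal irrelevance coincides with conditional independence.

For recursive models, (1) forces the variables to be independent. The models of [5], however, may contain feedback, provided that every submodel has a unique solution. This assumption is expressed by the axiom of reversibility, which turns out to be the whole difficulty.

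Equation (1) is familiar in other settings. Lauritzen and Richardson [10] obtain it for the equilibrium of a Gibbs sampler, and Teh, Sadeghi and Soo [16] develop that dynamic interpretation further. For real-valued Gaussian variables with precision matrix $\Lambda$, the equations $\Lambda V=U$ with $U\sim N(0,\Lambda)$ satisfy (1); see [1,12]. Neither construction gives uniquely solvable equations on finite ranges. The closest work on what such equations can produce is that of Kang and Tian [9], who derived inclusion–exclusion inequalities for interventional distributions, and of Tian, Kang and Pearl [17], who used them to characterize the acyclic case. Halpern [7] axiomatized the counterfactuals of uniquely solvable models, without probabilities.

We show that (1) can be achieved under arbitrarily strong dependence, as long as each variable retains some unpredictability. If the unpredictability comes from an independent die, we determine exactly how much is needed. If it has no special form, $2\log_2 n+7$ bits of conditional min-entropy per variable suffice, whatever the sizes of the ranges.

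Section 2 gives the definitions. Section 3 states the results, and Section 4 constructs the models. Counterexamples are collected in Appendix A.

## 2. Causal models and experiments

Let $V_1,\dots,V_n$, with $n\ge2$, be variables with finite ranges. A *setting* assigns values to some of the variables, and a *world* assigns values to all of them. We treat settings as sets of variable–value pairs, so $s\subseteq t$ means that $t$ extends $s$. The index sets of the variables assigned by $r,s,t$ are written $R,S,T$. The setting $v_{-i}$ is the world $v$ with its $i$th value removed.

**Definition 1** (Causal model). A *causal model* consists of a finite-valued random variable $U$ and equations $V_i=f_i(V_{-i},U)$, $i=1,\dots,n$. For every value $u$ and every setting $s$, exactly one world extending $s$ must satisfy the equations of all the variables outside $S$. This world is the *solution* under $s$, and its distribution is written $P(\cdot\mid\hat s)$.

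This is the class of models used in [5], with finite ranges. Such models are also called *simple* [2]. The disturbance $U$ may enter all the equations.

**Definition 2** (Experimental family). An *experimental family* $Q$ specifies, for each setting $s$, a distribution $Q_s$ on the worlds extending $s$. It is *realizable* if some causal model has $P(\cdot\mid\hat s)=Q_s$ for all $s$.

**Definition 3** (Transparency). A strictly positive distribution $P$ on worlds is *transparent* if its *conditional family* $Q_s=P(\cdot\mid s)$ is realizable.

Following [5], we write $(X\not\to Y\mid Z)_P$ when $P(y\mid\hat x,\hat z)$ does not depend on $x$, for all $y$ and $z$. In a model that realizes a conditional family, this says exactly that $X$ and $Y$ are independent given $Z$.

## 3. Transparent distributions

### 3.1. Why transparency can fail

Both feedback and dependent disturbances are needed.

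**Theorem 4.** *Suppose that the conditional family of a strictly positive $P$ is realized by a model that is recursive in a fixed order, or in which the equations have mutually independent disturbances. Then the variables are mutually independent.*

**Proof.** In a recursive model, setting $V_i$ leaves the joint law of its predecessors unchanged. By (1), $V_i$ is independent of its predecessors.

In the second case, fix a world $v$ and let $q_i$ be the probability that $v$ satisfies the $i$th equation. For $s\subseteq v$ we have $P(v)/P(s)=\prod_{i\notin S}q_i$. Taking $S=\emptyset$ and then $S=\{i\}$ gives $P(v)=\prod_iq_i$ and $q_i=P(v_i)$. $\square$

Even unrestricted models face an obstacle. Consider a model with two variables, and write $Y_x$ for the value of $Y$ when $X$ is set to $x$. By reversibility, $Y_x=y$ and $X_y=x$ together imply that $(x,y)$ is the solution without intervention. Transparency therefore requires
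$$P(y\mid x)+P(x\mid y)-1\le P(x,y).$$
Two fair bits that agree with probability greater than $2/3$ violate this inequality.

More generally, for an experimental family $Q$ and for $s\subseteq v$, put
$$m(s,v)=\sum_{r\subseteq s}(-1)^{|s|-|r|}Q_r(v).$$
In a causal model, $m(s,v)$ is the probability that $v$ violates exactly the equations indexed by $S$ (Section 4.1). Every realizable family thus satisfies
$$m(s,v)\ge0\qquad\text{for all }s\subseteq v. \tag{2}$$
These are the inequalities that Kang and Tian [9, Lemma 4] proved for acyclic models. They do not suffice for realizability, even for conditional families on two variables (Appendix A.2).

### 3.2. Conditions for transparency

The example of the two bits suggests that strong dependence is at fault. The following results show otherwise.

**Definition 5** (Dice). A *die* is a strictly positive distribution $\nu$ on a finite set of faces. Its largest face probability is written $\|\nu\|$. Given $P$, let $P^\nu$ be the distribution of the $n$ variables $(V_i,D_i)$, where $V\sim P$ and the $D_i\sim\nu$ are independent of each other and of $V$. We call the two components of a value its *mark* and its *face*.

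An intervention on one of the new variables sets both components. Thus each original value is divided into several versions, and the choice of version carries no information about any other variable.

**Theorem 6** (Transparency with dice). *The distribution $P^\nu$ is transparent for every strictly positive $P$ on $n$ finite-valued variables if and only if $\|\nu\|\le1/n$.*

A fair die with $n$ faces therefore always suffices, and one with $n-1$ faces does not. The next theorem requires no product structure.

**Theorem 7** (Transparency without dice). *A strictly positive distribution $P$ on $n$ finite-valued variables is transparent if*
$$P(v_i\mid v_{-i})\le\frac1{65n^2}\qquad\text{for all }i\text{ and }v.$$
*The bound cannot be replaced by any number greater than $1/n$.*

Attaching dice preserves all conditional independencies and dependencies. Theorem 6 therefore has the following consequence.

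**Corollary 8.** *For every strictly positive $P$ on $n$ finite-valued variables there is a causal model on $n$ variables, with ranges $n$ times as large, in which probabilistic causal irrelevance and conditional independence both equal the conditional independence relation of $P$.*

### 3.3. General experimental families

Theorems 6 and 7 will follow from results that do not refer to conditioning.

**Definition 9** (Margin). An experimental family has *margin* $q$ if $Q_s(v)\le q\,Q_t(v)$ whenever $s\subset t\subseteq v$ and $|t|=|s|+1$.

The composition axiom of [5] implies that every realizable family has margin $1$. In a conditional family, $Q_s(v)/Q_t(v)=P(t\mid s)$, which is an average of probabilities of the form $P(v_i\mid v_{-i})$. A conditional family therefore has margin $\max_{i,v}P(v_i\mid v_{-i})\le1$.

Say that a family on mark–face pairs *carries $\nu$-dice* if, under each $Q_s$, the faces outside $S$ have law $\nu$ and are independent of each other and of the marks. The law of the marks may depend on all of $s$. Any family $Q$ yields a family $Q^\nu$ that carries $\nu$-dice, by letting the marks respond to the marks of $s$ as $Q$ prescribes. If $Q$ is the conditional family of $P$, then $Q^\nu$ is that of $P^\nu$.

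**Theorem 10.** *Let $\|\nu\|\le1/n$.*

*(i) A family that carries $\nu$-dice is realizable if and only if it satisfies (2).*

*(ii) If $Q$ has margin $q$ and $q\|\nu\|\le1/n$, then $Q^\nu$ is realizable.*

**Theorem 11.** *Every experimental family with margin $1/(65n^2)$ is realizable.*

Theorem 11 is a converse to composition: the inequality that composition imposes becomes sufficient when it holds with a factor $65n^2$ to spare.

### 3.4. An example

Let $X=(A,D)$ and $Y=(B,E)$, where $(A,B)$ has any strictly positive law $P$ and $D,E$ are fair bits. The disturbance consists of the following independent items:

- a world $(x^*,y^*)\sim P^\nu$;
- a mark $B_x\sim P(\cdot\mid a)$ for each $x=(a,d)$;
- a mark $A_y\sim P(\cdot\mid b)$ for each $y=(b,e)$.

Let $\theta=d^*\oplus e^*$ be the sum of the faces of $x^*$ and $y^*$ modulo 2, and put
$$f_Y(x)=\begin{cases}y^*&x=x^*,\\(B_x,\ d\oplus\theta)&x\ne x^*,\end{cases}\qquad f_X(y)=\begin{cases}x^*&y=y^*,\\(A_y,\ e\oplus\theta\oplus1)&y\ne y^*.\end{cases}$$
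The first equation always forces $d\oplus e=\theta$. The second forces the opposite unless $y=y^*$. Hence $(x^*,y^*)$ is the only solution. Since $\theta$ is uniform given $x^*$, and also given $y^*$, each response has the required conditional law.

The marks supply the dependence, and the faces destroy the unwanted solutions. With $n$ variables, the same faces must do this in every submodel at once.

### 3.5. Transparency and Lewis' counterfactuals

In Lewis' closest-world semantics [11], equation (1) can always be arranged, by a sampling idea that goes back to van Fraassen [18]. Draw worlds independently from $P$, and rank them by their first appearance. The first world that extends $s$ has law $P(\cdot\mid s)$.

The resulting counterfactuals satisfy effectiveness and composition, so those two axioms exclude no strictly positive distribution. All the obstacles come from reversibility, which Galles and Pearl show to be absent from Lewis' logic [5, Section 4.5]. The models below enforce it by other means. We do not claim that they arise from rankings of worlds, since uniquely solvable models need not do so [8].

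## 4. Construction of the models

### 4.1. Causal models as tilings

For a world $v$ and a setting $s\subseteq v$, the *tile* with *base* $s$ and *top* $v$ is
$$[s,v]=\{t: s\subseteq t\subseteq v\}.$$
Two tiles $[s,v]$ and $[r,w]$ meet if and only if $s\subseteq w$ and $r\subseteq v$. A *tiling* is a partition of the set of all settings into tiles.

Such partitions are standard for simplicial complexes [14]. For binary variables, the next lemma is a form of the outmap description of unique sink orientations [15].

**Lemma 12.** *For a fixed $u$, systems of equations that are uniquely solvable under every setting correspond to tilings. The solution under $t$ is the top of the tile containing $t$.*

**Proof.** Given equations, let $b(v)$ be the restriction of $v$ to the variables whose equations $v$ violates. Then $v$ is a solution under $t$ if and only if $t\in[b(v),v]$. Unique solvability says that these tiles form a tiling.

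Conversely, in a tiling each world $v$ is the top of exactly one tile $[s,v]$. Define $f_i(v_{-i})$ to be the $i$th value of the top of the tile containing $v_{-i}$. Then $v$ satisfies the $i$th equation if and only if $v_{-i}\in[s,v]$, that is, if and only if $i\notin S$. Hence $b(v)=s$. $\square$

A causal model is therefore a random tiling $\mathcal T$, and
$$P(v\mid\hat t)=\sum_{s\subseteq t}\Pr([s,v]\in\mathcal T)\qquad(t\subseteq v).$$
By Möbius inversion, $\mathcal T$ realizes $Q$ if and only if $\Pr([s,v]\in\mathcal T)=m(s,v)$ for every tile. This proves that (2) is necessary.

It will be enough to control the law of the top given the base. A *proposal system* $\pi$ specifies a distribution $\pi_s$ on the worlds extending each setting $s$. We write $\pi_s(t)$ for the probability that such a world extends $t$. Call $\pi$ *feasible* if there are a random tiling and numbers $\lambda(s)$ with
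$$\Pr([s,v]\in\mathcal T)=\lambda(s)\pi_s(v)\qquad\text{for all }s\subseteq v. \tag{3}$$

**Lemma 13.** *Suppose that $m(s,v)=\mu(s)\pi_s(v)$ for all $s\subseteq v$, for some numbers $\mu(s)$ and some feasible $\pi$. Then $Q$ is realizable.*

**Proof.** Each setting $t$ lies in exactly one tile, so (3) gives $\sum_{s\subseteq t}\lambda(s)\pi_s(t)=1$. Also
$$\sum_{s\subseteq t}\mu(s)\pi_s(t)=\sum_{v\supseteq t}\sum_{s\subseteq t}m(s,v)=\sum_{v\supseteq t}Q_t(v)=1.$$
Since $\pi_t(t)=1$, induction on $|t|$ gives $\lambda=\mu$. $\square$

**Lemma 14.** *If $Q$ has margin $q\le1/n$, then $(1-nq)Q_s(v)\le m(s,v)\le Q_s(v)$ for all $s\subseteq v$.*

**Proof.** Let $E_j$ be the sum of $Q_r(v)$ over the $r\subseteq s$ with $|r|=|s|-j$. Summing the margin inequalities gives
$$(j+1)E_{j+1}\le q(|s|-j)E_j.$$
Thus $E_{j+1}\le nqE_j\le E_j$. The alternating sum $m(s,v)=E_0-E_1+\cdots$ therefore lies between $E_0-E_1$ and $E_0$. $\square$

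### 4.2. A rule for choosing leaders

Give each index $i$ in a nonempty set $S\subseteq\{1,\dots,n\}$ a *color* $c_i\in\{0,\dots,n-1\}$. Define its *position* and *score* by
$$y_i=nc_i+i,\qquad \sigma_S(i)=n\,\bigl|\{j\in S:y_j\le y_i\}\bigr|-y_i.$$
Positions are distinct modulo $n$, and so are scores. The *leader* of the colored set $S$ is its member with the largest score.

**Lemma 15.** *Let $S$ be a colored set, possibly empty.*

*(i) Every $i\notin S$ can be given a color that makes it the leader of $S\cup\{i\}$.*

*(ii) Let $A$ be a nonempty colored set disjoint from $S$. If each $i\in A$ is the leader of $S\cup\{i\}$, then the leader of $S\cup A$ belongs to $A$.*

For $|S|=n-1$, part (i) solves the classical puzzle of $n$ players guessing among $n$ hat colors [3]. Part (ii) is the additional property that we need. The score is suggested by the proof of the cycle lemma [4].

**Proof.** (i) For each integer $c\ge0$, let
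$$g(c)=n\bigl(1+|\{j\in S:y_j<nc+i\}|\bigr)-(nc+i).$$
This is the score that $i$ would receive with color $c$. We have $g(0)\ge n-i$, while $g(c)\le-i$ for $c\ge n$, because $|S|\le n-1$. So $g$ has a largest maximizer $c^*$, and $c^*\le n-1$. Give $i$ this color. All values of $g$ are congruent modulo $n$, so $g(c)\le g(c^*)-n$ for $c>c^*$.

Fix $j\in S$, and let $c\ge0$ be least with $nc+i>y_j$. Then $nc+i<y_j+n$, and hence $g(c)>\sigma_S(j)$.

If $y_j<nc^*+i$, the score of $j$ in $S\cup\{i\}$ is $\sigma_S(j)<g(c^*)$. Otherwise $c>c^*$, and the score of $j$ is
$$\sigma_S(j)+n<g(c)+n\le g(c^*).$$
In both cases $i$ outscores $j$.

(ii) Let $a$ be the member of $A$ with the largest position. Passing from $S\cup\{a\}$ to $S\cup A$ raises the score of $a$ by $n(|A|-1)$. It raises the score of each member of $S$ by at most that amount. So $a$ still outscores every member of $S$. $\square$

### 4.3. Proofs of the theorems with dice

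**Lemma 16.** *If $\|\nu\|\le1/n$, every proposal system that carries $\nu$-dice is feasible.*

**Proof.** Divide the circle $\mathbb R/\mathbb Z$ into half-open arcs, one of length $\nu(d)$ for each face $d$. Choose $\theta_1,\dots,\theta_n$ independently and uniformly on the circle.

For each color $c$, let $\phi_i(c)$ be the face whose arc contains $\theta_i+c/n$. Each $\phi_i(c)$ has law $\nu$. The faces $\phi_i(0),\dots,\phi_i(n-1)$ are distinct, because no arc is longer than $1/n$. For variable $i$, give the face $\phi_i(c)$ color $c$, and give all remaining faces color $0$. Every setting $s$ now colors its index set $S$.

For each setting $s$, independently draw a vector of marks $\xi_s$ from the law of the marks under $\pi_s$. Define a world $\omega(s)\supseteq s$ as follows. Its marks are $\xi_s$. Its face at $i\notin S$ is $\phi_i(c)$, where $c$ is the color supplied by Lemma 15(i) for $i$ and the colored set $S$. By Lemma 15(ii),
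$$s\subsetneq t\subseteq\omega(s)\quad\Longrightarrow\quad\text{the leader of }T\text{, colored by }t\text{, is not in }S. \tag{4}$$

By recursion on $|s|$, call $s$ *active* if there is no active $r\subsetneq s$ with $s\subseteq\omega(r)$. Let $\mathcal T$ consist of the tiles $[s,\omega(s)]$ with $s$ active. By this definition, $\mathcal T$ covers every setting.

Suppose that the tiles of distinct active settings $r$ and $s$ meet. Then $t=r\cup s$ is contained in both $\omega(r)$ and $\omega(s)$. Neither of $r,s$ contains the other, since the larger would not be active. By (4), the leader of $T=R\cup S$ lies in neither $R$ nor $S$, which is impossible. So $\mathcal T$ is a tiling.

It remains to verify (3). For $r\subsetneq s$, whether $s\subseteq\omega(r)$ depends only on $\xi_r$ and on the $\theta_i$ with $i\in S$. By induction, whether $s$ is active depends only on
$$(\theta_i)_{i\in S}\quad\text{and}\quad(\xi_r)_{r\subsetneq s}.$$
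Condition on these variables. The colors used to define $\omega(s)$ are then fixed, while $\xi_s$ and the $\theta_i$ with $i\notin S$ remain independent with their original laws. Hence $\omega(s)$ has conditional law $\pi_s$. This proves (3) with $\lambda(s)=\Pr(s\text{ is active})$. There are finitely many tilings, so $\mathcal T$ itself can serve as a finite-valued disturbance. $\square$

**Proof of Theorem 10.** (i) Necessity was shown in Section 4.1. Conversely, suppose that $Q$ carries $\nu$-dice and satisfies (2). Fix $s$, and let $d_i$ denote the faces of a world $v\supseteq s$.

For every $r\subseteq s$, the probability $Q_r(v)$ is $\prod_{i\notin S}\nu(d_i)$ times a function of the marks of $v$. The same is therefore true of $m(s,v)$. Let $\pi_s$ be $m(s,\cdot)$ normalized, or $Q_s$ if $m(s,\cdot)$ vanishes identically. Then $\pi$ carries $\nu$-dice, and Lemmas 16 and 13 apply.

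(ii) The family $Q^\nu$ has margin $q\|\nu\|\le1/n$. It satisfies (2) by Lemma 14, so (i) applies. $\square$

**Proof of Theorem 6.** A conditional family has margin $1$, so sufficiency follows from Theorem 10(ii). Necessity is proved in Appendix A.1. $\square$

### 4.4. Proofs of the theorems without dice

Without dice, we choose tiles at random in order of increasing base size. The choices are conditioned to be disjoint and to leave room for later tiles. This conditioning distorts the probabilities, and we remove the distortion by a fixed-point argument.

The induction below is the counting form of the Lovász local lemma used by Rosenfeld [13] and by Wanless and Wood [19]. Bounds on the conditioned distribution, like (7) below, appear in [6].

**Lemma 17.** *Let $p=1/(64n^2)$. A proposal system is feasible if $\pi_s(t)\le p^{|t|-|s|}$ for all $s\subseteq t$.*

**Proof.** Write $\pi(\tau)=\pi_s(v)$ for $\tau=[s,v]$. Only tiles of positive weight will be used.

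*Step 1: two estimates.* For any tile $[s,v]$,
$$\sum\bigl\{\pi([r,w]):\ [r,w]\text{ meets }[s,v],\ r\ne s,\ |r|\le|s|\bigr\}\le\frac1{63}. \tag{5}$$
Indeed, $r\subseteq v$ is determined by $R$. Put $e=|S\setminus R|$. Then $e\ge1$ and $|R\setminus S|\le e$, so at most $n^{2e}$ sets $R$ have a given $e$. For each of them the admissible tops have total weight $\pi_r(r\cup s)\le p^e$. The sum is at most $\sum_{e\ge1}64^{-e}=1/63$.

For a setting $t$ and a tile $\tau=[r,w]$, define the *load*
$$a_t(\tau)=\begin{cases}\pi_t(r)&\text{if }|r|<|t|,\ t\subseteq w\text{ and }r\not\subseteq t,\\0&\text{otherwise.}\end{cases}$$
In the first case, this is the total weight of the tiles based at $t$ that meet $\tau$. We have $a_t(\tau)\le p$, and
$$\sum_\tau a_t(\tau)\pi(\tau)\le\frac{np}{63}. \tag{6}$$
To see (6), fix $R$ and put $e=|T\setminus R|$. For each $r$ on $R$, the tops extending $t$ have total weight at most $p^e$. Since $\sum_r\pi_t(r)=1$, the set $R$ contributes at most $p^e$. A contributing set has $1\le|R\setminus T|\le e-1$. Thus $e\ge2$, and at most $n^{2e-1}$ such sets have a given $e$. Finally, $\sum_{e\ge2}n^{2e-1}p^e=np/63$.

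*Step 2: a random process.* Let $\mathcal B$ be the set of weight functions $x$ on tiles such that $\pi/2\le x\le2\pi$ and the weights at each base sum to $1$. This set is nonempty, compact and convex. Fix $x\in\mathcal B$.

The process has stages $k=0,\dots,n$. At stage $k$, let $O$ be the set of settings of size $k$ not covered by earlier tiles. A tile with a base of size $k$ is *available* if it meets no earlier tile. Its base then belongs to $O$.

For $J\subseteq O$, a *selection on $J$* consists of one available tile at each base in $J$. It is *good* if its tiles are pairwise disjoint and their total load on every setting is at most $4np$. Every subset of a good selection is good.

Give a selection the product of its $x$-weights, and let $Z(J)$ be the total weight of the good selections on $J$. Thus $Z(\emptyset)=1$. At stage $k$ we choose a good selection on $O$ with probability proportional to its weight. Step 3 shows that one exists. After stage $n$, the chosen tiles form a tiling $\mathcal T$.

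For each $s\in O$, the available tiles at $s$ have total $x$-weight at least $7/8$. Indeed, suppose that $[s,v]$ meets an earlier tile $[r,w]$. Then $r\not\subseteq s$, since $s$ is uncovered. The unavailable tiles at $s$ therefore have $\pi$-weight at most the total earlier load on $s$. This load is at most $n\cdot4np=1/16$, so their $x$-weight is at most $1/8$.

*Step 3: good selections extend.* Let $J\subseteq O$ have $Z(J)>0$, and let $\tau$ be available with base $s\in O\setminus J$. Choose a good selection on $J$ with probability proportional to its weight. Let $h(\tau,J)$ be the probability that it remains good when $\tau$ is added. We prove by induction on $|J|$ that $Z(J)>0$ and that, for all such $s$ and $\tau$,
$$h(\tau,J)\ge\tfrac78,\qquad \tfrac34Z(J)\le Z(J\cup\{s\})\le Z(J).$$

Positivity of $Z(J)$ follows from the statement for smaller sets. So does the inequality $Z(J\setminus J')\le(4/3)^{|J'|}Z(J)$ for $J'\subseteq J$. Consequently, for any distinct tiles $\tau_1,\dots,\tau_l$,
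$$\Pr(\tau_1,\dots,\tau_l\text{ are all selected})\le\prod_{j}\tfrac43x(\tau_j)\le\prod_{j}3\pi(\tau_j). \tag{7}$$
By (5), the probability that $\tau$ meets a selected tile is at most $1/21$.

Let $L_t$ be the load of the selection on $t$. Write $e^{L_t/p}$ as the product of the factors $1+\mathbf 1[\tau'\text{ selected}]\,(e^{a_t(\tau')/p}-1)$, and expand. By (7), (6) and the inequality $e^z-1\le2z$ on $[0,1]$,
$$\mathbb E\,e^{L_t/p}\le\prod_{\tau'}\Bigl(1+\frac{6\,\pi(\tau')a_t(\tau')}{p}\Bigr)\le e^{6n/63}\le e^{n/10}.$$
The tile $\tau$ puts a positive load on at most $2^n$ settings. It can overload $t$ only if $L_t>4np-p\ge3np$. By Markov's inequality, the probability of any overload is at most
$$2^ne^{n/10-3n}\le e^{-2n}<\tfrac1{50}.$$
Since $1/21+1/50<1/8$, we obtain $h(\tau,J)\ge7/8$. Summing over the available tiles at $s$ gives
$$\frac{Z(J\cup\{s\})}{Z(J)}=\sum_\tau x(\tau)h(\tau,J)\in\Bigl[\frac{49}{64},\,1\Bigr].$$
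This completes the induction.

*Step 4: exact probabilities.* Put $\rho_x(\tau)=\Pr(\tau\in\mathcal T)/x(\tau)$. Given the earlier stages, an available tile $\tau$ with base $s$ is chosen with probability
$$x(\tau)\,h(\tau,O\setminus\{s\})\,\frac{Z(O\setminus\{s\})}{Z(O)}.$$
This lies between $\frac78x(\tau)$ and $\frac43x(\tau)$. In particular, every tile is chosen with probability at most $3\pi(\tau)$. By (5), each tile is available at its stage with probability at least $20/21$. Hence
$$\tfrac56\le\rho_x(\tau)\le\tfrac43.$$

The possible histories of the process do not depend on $x$. Their probabilities are rational functions of $x$ whose denominators are positive on $\mathcal B$. So $\rho_x$ is continuous in $x$. Define
$$\Phi(x)([s,v])=\frac{\pi_s(v)/\rho_x([s,v])}{\sum_{w}\pi_s(w)/\rho_x([s,w])},$$
where the sum is over the support of $\pi_s$. Any two values of $\rho_x$ have ratio at most $2$, so $\Phi$ maps $\mathcal B$ into itself. By Brouwer's theorem, $\Phi$ has a fixed point $x$. For this $x$, the probability $x([s,v])\rho_x([s,v])$ equals $\pi_s(v)$ times a number depending only on $s$. This is (3). $\square$

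**Proof of Theorem 11.** Put $q=1/(65n^2)$. By Lemma 14, $m(s,\cdot)$ is nonnegative and has total at least $1-nq$. Its normalization $\pi_s$ satisfies $\pi_s(v)\le Q_s(v)/(1-nq)$. For $s\subsetneq t$, repeated use of the margin gives
$$\pi_s(t)\le\frac{q^{|t|-|s|}}{1-nq}\sum_{v\supseteq t}Q_t(v)\le\Bigl(\frac1{65n^2-n}\Bigr)^{|t|-|s|}\le\Bigl(\frac1{64n^2}\Bigr)^{|t|-|s|}.$$
Apply Lemmas 17 and 13. $\square$

**Proof of Theorem 7.** The conditional family has margin $1/(65n^2)$, so Theorem 11 applies. The last assertion is proved in Appendix A.1. $\square$

## 5. Conclusion

Can a system of structural equations respond to every intervention as though it had merely been observed? Without feedback, it can do so only if its variables are independent. With feedback and dependent disturbances, it can do so for any strictly positive pattern of dependence among $n$ finite-valued variables, once each value is divided into $n$ equally likely versions. Probabilistic causal irrelevance and informational irrelevance then coincide.

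The same construction shows that, for variables carrying such dice, the inclusion–exclusion inequalities are the entire experimental content of unique solvability.

We have not characterized all transparent distributions. For distributions without dice, the best possible bound in Theorem 7 lies between $1/(65n^2)$ and $1/n$, and we do not know its order of magnitude.

## Appendix A. Counterexamples

### A.1. A face of probability greater than $1/n$

Suppose that $\nu(d)=\beta>1/n$. On $\{0,1\}^n$, let $P$ be proportional to $1$ at the zero vector, to $\delta$ at vectors with a single one, and to $1/\delta$ elsewhere.

Condition on zeros outside a set $F$. The probability that the coordinates in $F$ are also zero is $1/(1+\delta)$ if $|F|=1$, and at most $\delta$ if $|F|\ge2$.

Let $v$ be the world with all marks $0$ and all faces $d$. For the conditional family of $P^\nu$,
$$m(v,v)=\sum_{F\subseteq\{1,\dots,n\}}(-\beta)^{|F|}P(0_F\mid0_{-F})\ \longrightarrow\ 1-n\beta<0\qquad(\delta\to0).$$
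So (2) fails for small $\delta$, and $P^\nu$ is not transparent. This proves necessity in Theorem 6.

Under $P^\nu$, every value has probability at most $\|\nu\|$ given the other variables. Since $\|\nu\|$ can be any number in $(1/n,1]$, the last assertion of Theorem 7 follows.

### A.2. The inequalities without dice

Let $X$ and $Y$ range over $\{1,2,3,4\}$, and let $P$ be proportional to
$$\begin{pmatrix}33&22&\delta&\delta\\22&8&\delta&\delta\\\delta&\delta&19&19\\\delta&\delta&19&19\end{pmatrix}.$$
For a conditional family on two variables, the only nontrivial inequalities in (2) are
$$\Delta(x,y)=1-P(y\mid x)-P(x\mid y)+P(x,y)\ge0.$$
At $\delta=0$ we have $\Delta(1,1)=12/2415$ and $\Delta(1,2)=\Delta(2,1)=8/2415$, and all other values of $\Delta$ are positive. So (2) holds for small $\delta>0$.

Suppose that a model realizes this family. Then $\Delta(x,y)$ is the probability that $(x,y)$ violates both equations. Consider a value of $u$ for which the solution without intervention is $(2,2)$, so that $f_Y(2)=f_X(2)=2$.

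The world $(1,2)$ violates both equations unless $f_Y(1)=2$. The world $(2,1)$ violates both unless $f_X(1)=2$. If both exceptions hold, then $(1,1)$ violates both equations. Hence
$$P(2,2)\le\Delta(1,1)+\Delta(1,2)+\Delta(2,1).$$
As $\delta\to0$, the left side tends to $120/2415$ and the right side to $28/2415$. Thus $P$ is not transparent for small $\delta>0$, although its conditional family satisfies (2).
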